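# On the Periods at which Discrete-Time Systems Preserve Periodic Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The set of periods $T\ge4$ at which a stable causal discrete-time linear system preserves periodic monotonicity is investigated. Every set of periods is shown to occur, even with a positive log-concave impulse response. Finite-dimensional systems already realize the sign pattern of every integer linear recurrence, which makes preservation at all periods coNP-hard to decide.

Positivity of order three removes this freedom. Among causal Toeplitz $k$-positive systems with mean delay at most $\mu$, the largest period at which preservation can fail is, as $\mu\to\infty$, asymptotic to $\frac14\ln(\frac32)\mu^2$ for $k=3$. It is of order $\mu\ln\mu$ for $k=4$, and of order $\mu$ for each fixed $k\ge5$. Explicit systems give all lower bounds. As a consequence, a stable causal system that is cyclic $2$-variation bounding at infinitely many periods preserves periodic monotonicity at all but finitely many.

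## 1 Introduction

The period of a self-oscillation is usually not known in advance. An argument that looks for oscillations in an invariant set of single-peaked signals therefore needs invariance over a range of periods. For one given period $T$, Grussler [3] characterized the discrete-time linear time-invariant (LTI) systems with this invariance, called *periodic monotonicity preserving* ($\mathrm{PMP}(T)$), by a test with $O(T)$ operations. This is the discrete counterpart of a theorem of Ruscheweyh and Salinas [9]. Related analyses of feedback loops appear in [11, 12].

This work asks how far such a certificate can be made uniform in the period. For a convolution operator $\mathcal S_g$ with causal impulse response $g\in\ell_1$, we study the *period set*
$$\mathcal P(g):=\{T\ge4:\ \mathcal S_g\in\mathrm{PMP}(T)\}.$$
It is shown in [3] that $\mathcal P(g)$ contains every period if the system is a chain of first order lags. This agrees with the classical fact that periodic summations of totally positive kernels diminish cyclic variation (see [7] and [5, Chapter 9]). The natural relaxation of total positivity is Toeplitz $k$-positivity [4], which constrains only the minors of order at most $k$. We know of no earlier result on which period sets occur, or on what a finite order of positivity implies for them.

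Our contribution has three parts. Firstly, we construct $2$-positive systems with an arbitrary period set. One of them, for instance, preserves periodic monotonicity exactly at the prime periods. The construction is finite-dimensional whenever the set is given by the signs of an integer linear recurrence.

Secondly, we determine how the largest failing period of a causal $k$-positive system can grow with a bound $\mu$ on its mean delay:

| order of positivity | $k\le2$ | $k=3$ | $k=4$ | fixed $k\ge5$ |
|---|---|---|---|---|
| largest failing period | $\infty$ | $(\frac14\ln\frac32+o(1))\mu^2$ | $\Theta(\mu\ln\mu)$ | $\Theta(\mu)$ |

Thus, the all-period result for lag chains extends to no finite order of positivity. Its conclusion for all *long* periods extends exactly to the orders $k\ge3$.

Lastly, we relate the two system classes of [3] across different periods. For causal $g\in\ell_1$, membership in the smaller class at infinitely many periods forces membership in the larger class at all long periods.

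Sections 2 and 3 collect notation and background. Section 4 treats arbitrary period sets. Section 5 states the bounds on failing periods and develops the upper estimates, and Section 6 gives the matching examples. Section 7 concludes, and the longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $(k:l)=\{k,\dots,l\}$, $\Delta x(t)=x(t+1)-x(t)$, $\nabla x(t)=x(t)-x(t-1)$ and
$$\mathcal L[x](t):=x(t-1)^2-x(t)x(t-2)=(\nabla x(t))^2-x(t)\nabla^2x(t).$$
The number of sign changes of $x$, with zeros deleted, is $\mathrm S^-[x]$. For $T$-periodic $x$, the cyclic count over one period is $\mathrm S_c^-[x]$. We do not require $T$ to be the minimal period. The letter $C$ denotes absolute constants that may change from line to line.

The *mean* of a nonnegative sequence $w$ is $\sum tw(t)/\sum w(t)$. By Chebyshev's sum inequality, multiplying $w$ by a nonnegative nondecreasing sequence cannot lower its mean, and multiplying by a nonincreasing one cannot raise it.

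### 2.2 Linear Dynamic Systems

Throughout, $g\in\ell_1\setminus\{0\}$ is *causal*, i.e., $g(t)=0$ for $t<0$. We set $\mathcal S_gu=g*u$ and $G(z)=\sum_tg(t)z^{-t}$. On $T$-periodic inputs, $\mathcal S_g$ is the cyclic convolution with the *periodic summation* $g_T(t)=\sum_{l\in\mathbb Z}g(t+lT)$. We always write $h:=\nabla g$, so that $h_T=\nabla g_T$. For $g\ge0$, the *mean delay* is the mean of $g$, which equals $-G'(1)/G(1)$.

## 3 Periodic Monotonicity & Total Positivity

### 3.1 Periodic Monotonicity Preservation

**Definition 1.** A $T$-periodic $u$ is *periodically monotone* ($u\in\mathrm{PM}(T)$) if $\mathrm S_c^-[u-\gamma]\le2$ for all $\gamma\in\mathbb R$. We write $\mathcal S_g\in\mathrm{PMP}(T)$ if $\mathcal S_g$ maps $\mathrm{PM}(T)$ into itself. We call $\mathcal S_g$ *cyclic $2$-variation bounding* ($\mathrm{CVB}_2(T)$) if it maps the set of $T$-periodic $u$ with $\mathrm S^-_c[u]\le2$ into itself.

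Both properties are unaffected by time shifts and nonzero scalings of $g$, and both pass to $\ell_1$-limits.

**Proposition 1** ([3, Theorem 3]). *For $T\ge4$, $\mathcal S_g\in\mathrm{PMP}(T)$ if and only if $h_T\in\mathrm{PM}(T)$ and $\mathcal L[h_T]\ge0$.*

In [3], $T$ is the minimal period of $g_T$. If it is not, then both sides hold for constant $g_T$ and both fail otherwise.

**Lemma 1.** *Let $T\ge4$. If $\mathcal L[h_T]>0$ and $\{t:h_T(t)>0\}$ is a cyclic interval, then $T\in\mathcal P(g)$.*

*Proof.* The two neighbors of a zero of $h_T$ have opposite strict signs. Hence, the negative entries also form a cyclic interval. On each of the two intervals, $|h_T|$ is log-concave and thus unimodal. So $h_T\in\mathrm{PM}(T)$, and Proposition 1 applies. ∎

### 3.2 Total Positivity

**Definition 2.** The sequence $g$ is *(Toeplitz) $k$-positive* if all minors of order at most $k$ of $[g(i-c)]_{i,c\in\mathbb Z}$ are nonnegative.

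For $k=2$, this means that $g$ is nonnegative and log-concave without internal zeros. Convolution of $k$-positive sequences preserves the property, as does multiplication by $\lambda^t$ with $\lambda>0$. If $g$ is $k$-positive and $u$ has finite support, then by [5, Theorem 5.3.1],
$$\mathrm S^-[u]\le k-1\quad\Longrightarrow\quad\mathrm S^-[g*u]\le\mathrm S^-[u].\tag{1}$$

The next lemma is known, and its second item is Schoenberg's extremal example [10]. Appendix A recalls the proof by Schur functions (cf. [8]).

**Lemma 2.**

i) *If $g(0)>0$ and all $k$-minors of $[g(i-c)]_{i\ge0,\,c\in(0:k-1)}$ are nonnegative, then $g$ is $k$-positive.*

ii) *For $N\ge1$ and $\theta=\pi/(N+k-1)$, the coefficient sequence $f_{k,N}$ of the polynomial $\prod_{j=1}^N\big(1+xe^{\mathrm i(2j-N-1)\theta}\big)$ is $k$-positive. Moreover,*
$$f_{k,N}(t)=\prod_{i=1}^t\frac{\sin((i+k-2)\theta)}{\sin(i\theta)},\qquad t\in(0:N).$$

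## 4 Period Sets

Our first main result shows that the properties $\mathrm{PMP}(T)$, $T\ge4$, are logically independent.

**Theorem 1.** *Let $Q\ge1$, and let $\sigma:\mathbb Z_{\ge4}\to\mathbb R$ satisfy $1\le|\sigma(T)|\le Q^{T-3}$. Then there is a causal $2$-positive $g\in\ell_1$ with mean delay at most $2$ such that*
$$\mathcal P(g)=\{T\ge4:\ \sigma(T)>0\}.$$
*If $\sigma$ obeys a linear recurrence of order $\nu$ with constant coefficients, then $G$ is rational of order at most $\nu+4$.*

The system is a small perturbation of the three-point moving sum. Put $\rho=1/(100Q)$ and $\lambda=\rho/10$. Let $v(0)=0$ and $v(j)=\rho^j\sigma(j+3)$ for $j\ge1$. Define $w$ by $w(0)=1$, $w(1)=2$ and $\Delta^2w=v$. Then $g$ is the sequence of partial sums of
$$h(0:2)=(1,\lambda,\lambda^2),\qquad h(j+3)=-c\lambda^jw(j)\quad(j\ge0),\tag{2}$$
where $c$ is chosen so that $\sum_th(t)=0$.

The geometric triple in (2) gives $\mathcal L[h](1)=0$. Since the tail has the same ratio $\lambda$, the sign of $\mathcal L[h_T](1)$ is decided by $\Delta^2w(T-3)$. Appendix B contains the proof.

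**Corollary 1.**

i) *Every subset of $\mathbb Z_{\ge4}$ is the period set of a causal $2$-positive $g\in\ell_1$.*

ii) *There is a stable system of order at most six with $\mathcal P(g)=\{T\ge4:\cos(T\arctan2)>0\}$. Neither this set nor its complement in $\mathbb Z_{\ge4}$ contains an infinite arithmetic progression.*

iii) *Deciding whether an integer linear recurrence sequence is nonnegative reduces in polynomial time to deciding whether $\mathcal P(g)=\mathbb Z_{\ge4}$, for a stable $2$-positive system given by a transfer function in $\mathbb Q(z)$. In particular, the latter problem is coNP-hard.*

*Proof.* For i), take $\sigma=\pm1$.

For ii), take the odd integers $\sigma(T)=\operatorname{Re}(1+2\mathrm i)^T$ and $Q=25$. The angle $\arctan2$ is an irrational multiple of $\pi$, because $(-3+4\mathrm i)/5$ is not a root of unity. So both signs occur along every infinite progression.

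For iii), given the sequence $u$, take $\sigma(T)=2u(T-4)+1$. An integer $Q$ of polynomial bit size suffices, and $G$ is then computed from (8) in Appendix B. Deciding whether an integer recurrence sequence $u$ has a zero is NP-hard [1], and $u$ has no zero exactly when $u^2-1\ge0$. ∎

Item iii) is a hardness statement and does not assert undecidability. A decision procedure for nonnegativity of *simple* recurrences was recently announced in [2].

## 5 Failing Periods of $k$-Positive Systems

**Definition 3.** For integers $k,\mu\ge1$, let $H_k(\mu)$ be the supremum of all $T\ge4$ such that $T\notin\mathcal P(g)$ for some causal $k$-positive $g\in\ell_1$ with mean delay at most $\mu$. We set $H_k(\mu)=3$ if there is no such $T$.

For these systems, applying Proposition 1 to the periods $T\le H_k(\mu)$ determines the whole period set.

**Theorem 2.** *The following hold, where $o(1)$ refers to $\mu\to\infty$.*

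i) *$H_1(\mu)=H_2(\mu)=\infty$ for $\mu\ge2$.*

ii) *$H_3(\mu)=\big(\frac14\ln\frac32+o(1)\big)\mu^2$.*

iii) *$\big(\frac16-o(1)\big)\mu\ln\mu\le H_4(\mu)\le C\mu\ln\mu$ for $\mu\ge2$.*

iv) *$\frac{4\mu}{k+1}-2\le H_k(\mu)\le C\mu$ for $k\ge5$ and $\mu\ge k+1$.*

Item i) follows from Theorem 1. The other lower bounds are proven in Section 6. We now turn to the upper bounds.

### 5.1 Interaction Between Periods

Let $g$ be $k$-positive, $k\ge3$, with mean delay at most $\mu$. After removing dead time and scaling, $g(0)>0$ and $\sum g=1$. We may further assume that
$$g(t)>0\quad\text{and}\quad\mathcal L[g](t)>0\qquad(t\ge1).$$
Indeed, by the Cauchy–Binet formula, convolution with the totally positive sequence $e^{-\epsilon}\epsilon^t/t!$ produces these inequalities. It adds $\epsilon$ to the mean delay, and $\mathrm{PMP}(T)$ survives the limit $\epsilon\to0$. Replacing $\mu$ by $\mu+1$ does not affect the claimed upper bounds. These assumptions are in force in this subsection and in Appendices C–E.

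Write $g_j=\nabla^jg$, so that $g_1=h$, and define
$$d:=\mathcal L[g]=g_1^2-g_0g_2,\qquad b:=g_0g_3-g_1g_2,\qquad L:=\mathcal L[h]=g_2^2-g_1g_3 .$$
For $t\ge1$, let
$$r(t):=\frac{g(t)}{g(t-1)},\qquad y(t):=\frac{g(t-1)}{\sqrt{d(t)}}\ge1 .$$
Then $y(1)=1$, and $r$ is strictly decreasing, since
$$r(t)=r(t-1)\big(1-y(t)^{-2}\big)\qquad(t\ge2).\tag{3}$$
Let $m$ be the largest maximizer of $g$. Thus, $h>0$ on $(0:m-1)$ when $m\geq1$, $h(m)\ge0$, and $h<0$ beyond $m$. Finally, put $\Lambda=\mu^3$ if $k\in\{3,4\}$ and $\Lambda=1$ if $k\ge5$.

**Lemma 3.**

i) *For $t\ge1$, $d(t)\le24\mu^2L(t)$ and $|b(t)|\le10\mu L(t)$. In particular, $L(t)>0$.*

ii) *For $t\ge1$, $y(t+1)\ge y(t)-1$. If $y(t+1)\ge y(t)+1$ holds for one $t$, then it holds for all larger $t$.*

iii) *We have $m<10\mu$, and $r(t)\le e^{-1/(15\mu)}$ for $t\ge10\mu$.*

iv) *For $s\ge730\mu$ and $j\le\min\{k-1,4\}$, $(-1)^jg_j(s)\ge0$. For $s\ge800\mu$,*
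$$\Gamma(s):=\sum_{j=0}^3\mu^j|g_j(s)|\le C\Lambda\,g(s-3\mu).$$

The proof is in Appendix C. When shifted copies of $h$ are added, the quadratic form $\mathcal L$ produces the cross terms
$$\begin{aligned}B(t,s)&:=2h(t-1)h(s-1)-h(t)h(s-2)-h(t-2)h(s)\\&\phantom{:}=2g_2(t)g_2(s)-g_1(t)g_3(s)-g_3(t)g_1(s).\end{aligned}\tag{4}$$
Since $L(t)$ can be arbitrarily small compared with $g(t)^2$, the negative part $B^-:=\max\{-B,0\}$ must be estimated relative to $L(t)$. The following lemma, proven in Appendix D, does so.

**Lemma 4.** *Let $t\ge1$, $n\ge800\mu$ and $s=t+n$.*

i) *If $t\le m$ and $B(t,s)<0$, then $h(t)<2h(t-1)$, $r(t)<3$, and*
$$B^-(t,s)\le Cn^7L(t)\,\frac{g(s-3\mu)}{g(t)}.$$

ii) *If $t>m$ or $k\ge4$, then $B^-(t,s)\le C\Lambda(n/\mu)^2e^{-n/(60\mu)}L(t)$.*

These estimates are used through the following criterion.

**Lemma 5.** *Let $T\ge800\mu$. Then $T\in\mathcal P(g)$, provided that*
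$$\sum_{l\ge1}B^-(t,t+lT)\le\tfrac12L(t)\qquad\text{for all }t\ge1.\tag{5}$$

*Proof.* Inequality (5) also holds at $t=0$, because $L(0)=0$ and $B(0,lT)=-h(0)h(lT-2)>0$. Set $A(j)=-\sum_{l\ge1}h(j+lT)$, which is positive for $j\ge-2$. For $\vartheta\in(0,1]$ and $t\ge0$,
$$\begin{aligned}\mathcal L[h-\vartheta A](t)&=L(t)+\vartheta\sum_{l\ge1}B(t,t+lT)+\vartheta^2\sum_{l\ge1}\Big(L(t+lT)+\sum_{l'>l}B(t+lT,t+l'T)\Big)\\&\ge\tfrac12\vartheta^2L(t+T)>0.\end{aligned}$$
Since $h_T=h-A$ on $(-2:T-1)$, we get $\mathcal L[h_T]>0$.

Within $(0:T-1)$, the positive entries of $h_T$ lie in $(0:m)$. Suppose that $h_T(i),h_T(i')>0\ge h_T(j)$ with $0\le i<j<i'\le m$. Then $h/A$ attains its minimum $\vartheta\in(0,1]$ over $(i:i')$ at an interior point $j_0$. This gives $\mathcal L[h-\vartheta A](j_0+1)\le0$, a contradiction. Hence, Lemma 1 applies. ∎

If $t>m$ or $k\ge4$, then Lemma 4 ii) bounds the left side of (5) by $C\Lambda e^{-T/(120\mu)}L(t)$. In these cases, (5) therefore holds as soon as
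$$T\ge C\mu(1+\ln\Lambda).\tag{6}$$
This proves the upper bounds in Theorem 2 iii) and iv). The remaining case, $k=3$ and $t\le m$, causes the quadratic growth and is treated in Appendix E.

### 5.2 Application to Cyclic Variation Bounding Systems

At a fixed period, $\mathrm{CVB}_2(T)$ contains the cyclic $2$-variation diminishing class of [3]. Theorem 2 gives the following relation between different periods.

**Corollary 2.** *Let $g\in\ell_1\setminus\{0\}$ be causal with $\mathcal S_g\in\mathrm{CVB}_2(T)$ for infinitely many $T$. Then $g$ or $-g$ is $3$-positive, and $\mathcal S_g\in\mathrm{PMP}(T)$ for all but finitely many $T$.*

*Proof.* We may assume that $g(0)>0$. If $u$ is supported in $(0:2)$, then $\mathrm S_c^-[u_T]\le2$. Since $(g*u)_T\to g*u$ pointwise, it follows that $\mathrm S^-[g*u]\le2$.

So for every $n\ge3$, the matrix $[g(i-c)]_{i\in(0:n),\,c\in(0:2)}$ has rank three, and each vector in its range has at most two sign changes. The nonzero $3$-minors of such a matrix have a common sign [3, Proposition 1 ii)]. The leading one is $g(0)^3>0$, so $g$ is $3$-positive by Lemma 2 i). A summable log-concave sequence has a finite mean, and Theorem 2 ii) applies. ∎

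## 6 Examples – Extremal Systems

This section proves the lower bounds in Theorem 2 ii)–iv).

### 6.1 A $3$-Positive System with One Nonzero Pole

Fix $1<R<3/2$ and let $\mu$ be large. Put
$$n=\lfloor\mu/2\rfloor,\qquad\theta=\pi/n,\qquad\lambda=\frac n{n+1},\qquad\varphi(t)=R^t\sin((t+1)\theta).$$
Let $D$ be the first $t\ge0$ with $\varphi(t+1)\le\lambda\varphi(t)$, and define
$$g(t)=\begin{cases}\varphi(t),&0\le t\le D,\\ \varphi(D)\lambda^{t-D},&t>D.\end{cases}\tag{7}$$
Since $\varphi(n-1)=0$, we have $D\le n-2$. As $\sin x/x$ decreases on $(0,\pi]$, we also have $\varphi(t+1)/\varphi(t)\ge R\big(1-\frac1{n-t-1}\big)$ for $t\le n-2$. Hence, $D=n-O(1)$. The mean delay is at most $D+\lambda/(1-\lambda)\le\mu$.

To see that $g$ is $3$-positive, consider for $i\ge0$ the points with coordinates
$$x_i=\frac{g(i-1)}{g(i)},\qquad\zeta_i=\frac{g(i)-2R\cos\theta\,g(i-1)+R^2g(i-2)}{g(i)}.$$
The $3$-minors in Lemma 2 i) are positive multiples of the corresponding determinants with rows $(1,x_i,\zeta_i)$. By the strict log-concavity of $\varphi$, its second order recurrence, and the choice of $D$,
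$$0=x_0<x_1<\dots<x_D<x_{D+1}=x_{D+2}=\dots=1/\lambda,$$
$$\zeta_0=1,\qquad\zeta_1=\dots=\zeta_D=0\le\zeta_{D+1}\le\zeta_{D+2}=\zeta_{D+3}=\cdots.$$
The points thus follow the graph of a convex function from left to right and then move vertically upward. All these determinants are therefore nonnegative.

Now let $T>n$. For $i\in(-1:1)$, we have $h_T(i)=h(i)-A\lambda^i$ with
$$A=\frac{(1-\lambda)\varphi(D)\lambda^{T-D-1}}{1-\lambda^T}\ge\frac{R^De^{-T/n}}{n+1}\sin\theta .$$
Since $h(-1)=0$, $h(0)=\sin\theta$ and $h(1)=(2R\cos\theta-1)\sin\theta$,
$$\mathcal L[h_T](1)=h(0)^2-A\big(2h(0)-h(1)/\lambda\big)=\sin\theta\,\big(\sin\theta-(3-2R+o(1))A\big).$$
For fixed $\epsilon>0$ and large $\mu$, this is negative for *every* $T$ with
$$n<T\le(1-\epsilon)n^2\ln R .$$
By Proposition 1, none of these periods lies in $\mathcal P(g)$. Letting $\epsilon\to0$ and $R\to3/2$ gives the lower bound in Theorem 2 ii).

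### 6.2 A $4$-Positive System with Finite Impulse Response

Put $\tau=\mu/3$, $\lambda=e^{-1/\tau}$, $T=\lfloor\frac12\tau\ln\tau\rfloor$, $N=2T-4$ and $\theta=\pi/(N+3)$. Let
$$g(t)=\lambda^t\psi(t)\quad\text{for }t\in(0:N),\qquad\psi(t)=\sin((t+1)\theta)\sin((t+2)\theta),$$
and $g(t)=0$ otherwise. This sequence is $4$-positive by Lemma 2 ii). Its quotient by $(t+1)(t+2)\lambda^t$ is nonincreasing on $t\ge0$, so its mean delay is at most $3\lambda/(1-\lambda)\le\mu$.

On $(T-3:T-1)$, periodic summation adds $(-g(N),0,0)$ to $h$. Therefore,
$$\mathcal L[h_T](T-1)=\mathcal L[h](T-1)+h(T-1)g(N).$$
As $\mu\to\infty$, we have $\psi(T-1)\to1$ and $\nabla^i\psi=O(\theta^i)=o(\tau^{-i})$ for $i\in(1:3)$. Hence,
$$\nabla^jg(T-1)=(1+o(1))\lambda^T(-\tau)^{-j},\qquad j\in(0:3),$$
which gives $\mathcal L[h](T-1)=o(\lambda^{2T}\tau^{-4})$.

In contrast, $g(N)=\lambda^N\sin\theta\sin2\theta$ and $\lambda^T\sim\tau^{-1/2}$. So $h(T-1)g(N)$ is negative and of exact order $\lambda^{2T}\tau^{-7/2}(\ln\tau)^{-2}$. Thus, $T\notin\mathcal P(g)$ for large $\mu$, which proves the lower bound in Theorem 2 iii).

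### 6.3 Systems of Any Finite Order of Positivity

Since $H_k\ge H_{k+1}$, it suffices to show that $H_k(\mu)\ge4\mu/k-2$ for odd $k\le\mu$. Take $T=2\lfloor2\mu/k\rfloor\ge4$, $N=kT/2-k+1$ and $g=f_{k,N}$. This sequence is symmetric, with mean delay $N/2\le\mu$.

The zeros of its generating polynomial are $e^{\mathrm i(k+2j)\theta}$, $j\in(0:N-1)$, where $k\theta=2\pi/T$. They include $e^{2\pi\mathrm i/T}$ but, as $k$ is odd, not $e^{4\pi\mathrm i/T}$. Hence, $h_T\ne0$, while $h_T$ is orthogonal to every sequence $\cos(2\pi(t-t_0)/T)-\gamma$ with $t_0,\gamma\in\mathbb R$.

If $h_T$ had only two cyclic sign changes, one such sequence would match its sign at all nonzero entries, contradicting orthogonality. So $h_T\notin\mathrm{PM}(T)$ and $T\notin\mathcal P(g)$. This proves the lower bound in Theorem 2 iv).

## 7 Conclusion

For causal systems with positivity of order at most two, periodic monotonicity preservation at some periods implies nothing about the others. From order three on, only finitely many periods can fail. We have found the growth of the largest one for every finite order, with the exact leading constant at order three.

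We have not determined the leading constants for $k\ge4$ or the possible period sets of $\mathrm{CVB}_2(T)$. Non-causal kernels are also left open, since Lemma 3 ii) depends on causality.

## A Proof to Lemma 2

We use standard facts from [6, Chapter I].

i) Normalize $g(0)=1$ and specialize the complete symmetric function of degree $t$ to $g(t)$. By the Jacobi–Trudi identity, the hypothesis says that $s_\kappa\ge0$ for all partitions $\kappa$ with at most $k$ parts. Every Toeplitz minor of order at most $k$ is zero or a skew Schur function whose outer shape has at most $k$ rows. The Littlewood–Richardson rule writes it as a nonnegative combination of such $s_\kappa$.

ii) Here, $s_\kappa$ becomes the Schur polynomial of the conjugate partition $\kappa'$ at the $N$ points $e^{\mathrm i(2j-N-1)\theta}$. It is zero if $\kappa'$ has more than $N$ parts. Otherwise, it equals
$$\prod_{1\le i<j\le N}\frac{\sin((\kappa'_i-\kappa'_j+j-i)\theta)}{\sin((j-i)\theta)}.$$
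Since $\kappa'_1\le k$, all angles lie in $(0,\pi]$, so i) applies. For $\kappa=(t)$, the product is $\prod_{i=1}^t\sin((N-i+1)\theta)/\sin(i\theta)$, which is the stated formula. ∎

## B Proof to Theorem 1

**Basic estimates.** We have $\lambda\le10^{-3}$ and $\rho^j\le|v(j)|\le100^{-j}$ for $j\ge1$. Hence,
$$0.98\le\Delta w\le1.02,\qquad1\le w(j)\le1.02(j+1),\qquad0<c\le1.$$
Fix $T\ge4$ and let $W(j)=\sum_{l\ge0}\lambda^{lT}w(j+lT)$. Then
$$0.98\le\Delta W\le1.1,\qquad0<W(j)\le1.1(j+1),\qquad|\Delta^2W(j)-v(j)|\le\lambda^T100^{-j}.$$
Consequently,
$$W(j+1)^2-W(j)W(j+2)=(\Delta W(j))^2-W(j)\Delta^2W(j)\ge0.96-2.2(j+1)100^{-\max\{j,1\}}>0.$$
So $W$ is strictly log-concave. The same estimate applies to $w$.

**The period set.** Put $n=T-3$ and $E_i=c\lambda^nW(n+i)$, so that $0<E_i<0.1$ for $i\in(0:2)$. By (2),
$$h_T(i)=\lambda^i(1-E_i)>0\quad(0\le i\le2),\qquad h_T(j+3)=-c\lambda^jW(j)<0\quad(0\le j\le T-4).$$
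We examine $h_T(t)^2-h_T(t-1)h_T(t+1)$ for $t\in(0:T-1)$.

- For $4\le t\le T-2$, it is positive by the strict log-concavity of $W$.
- For $t\in\{0,2,3,T-1\}$, it is positive because the neighbors have opposite signs. The only exception is $T=4$, $t=3$. There, it is positive because $|h_T(3)|=h_T(0)+h_T(1)+h_T(2)$.
- For $t=1$, it equals
$$c\lambda^{n+2}\Big(c\lambda^n(\Delta W(n))^2+(1-E_0)\Delta^2W(n)\Big).$$

In the last expression, the first summand is at most $2\lambda^n$. Since $|v(n)|\ge10\lambda^n$ and $|\Delta^2W(n)-v(n)|\le\lambda^n$, the second has modulus at least $8\lambda^n$ and the sign of $\sigma(T)$. By Proposition 1 and Lemma 1, $T\in\mathcal P(g)$ if and only if $\sigma(T)>0$.

**Positivity and mean delay.** We have $g(0:2)=(1,1+\lambda,1+\lambda+\lambda^2)$ and $g(j+2)=c\sum_{i\ge j}\lambda^iw(i)>0$ for $j\ge0$. Thus, $g(1)/g(0)\ge g(2)/g(1)>1$, while
$$\frac{g(j+3)}{g(j+2)}=1-\Big(\sum_{i\ge0}\lambda^i\frac{w(j+i)}{w(j)}\Big)^{-1}$$
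is less than one and nonincreasing in $j$. So $g$ is $2$-positive. Its mean delay is below $2$, since $\sum_{j\ge1}jg(j+2)<1<2g(0)+g(1)$.

**The transfer function.** With $x=1/z$ and $V(x)=\sum_jv(j)x^j$,
$$G(z)=\frac1{1-x}\Big(1+\lambda x+\lambda^2x^2-cx^3\,\frac{1+\lambda^2x^2V(\lambda x)}{(1-\lambda x)^2}\Big).\tag{8}$$
The constant $c$ is determined by the vanishing of the bracket at $x=1$. If $\sigma$ obeys a recurrence of order $\nu$, then $V$ is a quotient of polynomials of degree at most $\nu$. After cancelling $1-x$, (8) has numerator degree at most $\nu+4$ and denominator degree at most $\nu+2$. ∎

## C Proof to Lemma 3

i) Fix $t\ge1$. Row and column differences show that the determinant of $[g(i-c)]$ with rows $(t-1,t,j)$ and columns $(0,1,2)$ is
$$q(j)=L(t)g(j)+b(t)g_1(j)+d(t)g_2(j).$$
It is nonnegative for every $j$, because moving a row past two rows is an even permutation. Moreover, $\sum_jq(j)=L(t)$. For $0\le\xi\le1/(2\mu)$, we therefore have
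$$0\le\sum_jq(j)(1-\xi)^j=\big(L(t)+b(t)\xi+d(t)\xi^2\big)\sum_jg(j)(1-\xi)^j\le L(t).$$
The last sum is at least $1-\mu\xi\ge1/2$, so $|b(t)\xi+d(t)\xi^2|\le L(t)$. The choices $\xi=1/(2\mu)$ and $\xi=1/(4\mu)$ give
$$\Big|b(t)+\frac{d(t)}{2\mu}\Big|\le2\mu L(t),\qquad\Big|b(t)+\frac{d(t)}{4\mu}\Big|\le4\mu L(t).$$
Both claims follow.

ii) By Dodgson's identity, $d(t)^2-d(t-1)d(t+1)$ is $g(t-1)$ times a consecutive $3$-minor, and so is nonnegative. For $t\ge2$, this reads
$$y(t-1)y(t+1)\ge y(t)^2-1.$$
Hence, $y(t)\ge y(t-1)\pm1$ implies $y(t+1)\ge y(t)\pm1$, with the same choice of sign. Since $y(2)\ge0=y(1)-1$, both claims follow by induction.

iii) By Markov's inequality, some $t_0<2\mu$ has $g(t_0)\ge1/(4\mu)$. If $g(10\mu)\ge g(t_0)/2$, then unimodality gives $g\ge1/(8\mu)$ at more than $8\mu$ points, which is impossible. Therefore, $m<10\mu$ and $r(10\mu)\le2^{-1/(10\mu)}\le e^{-1/(15\mu)}$.

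iv) Let $M=45\mu$, $N\ge10\mu$ and $j\in(1:4)$. By iii),
$$\sum_{n_1,\dots,n_j=1}^M(-1)^jg_j(N+n_1+\dots+n_j)=\sum_{i=0}^j(-1)^i\binom ji g(N+iM)\ge(1-15e^{-3})g(N)>0.$$
So $(-1)^jg_j$ is positive somewhere in $(N+1:N+180\mu)$.

We claim that for $j\le4$ there are $t_0<\dots<t_j\le(10+180j)\mu$ with $(-1)^ig_j(t_i)>0$. This is clear for $j=0$. Given such points for $j\le3$, the sequence $g_{j+1}$ is positive somewhere in $(0:t_0)$ and has sign $(-1)^i$ somewhere in $(t_{i-1}+1:t_i)$. The preceding paragraph supplies the last point.

For $j\le k-1$, (1) shows that $g_j$ has at most $j$ sign changes. All of them have occurred by time $730\mu$, which proves the first assertion.

The bound on $\Gamma$ for $k\le4$ follows from $|g_j(s)|\le8g(s-3)$. For $k\ge5$, each $|g_j|$ with $j\le3$ is nonincreasing beyond $730\mu$. Summing over $\mu$ consecutive points gives $\mu|g_j(s)|\le|g_{j-1}(s-\mu)|$ for $j\in(1:3)$. By iteration, $\mu^j|g_j(s)|\le g(s-3\mu)$. ∎

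## D Proof to Lemma 4

**A common estimate.** Put $\alpha=1/r(t)-1$. We first show that if $r(t)\le3$, then
$$B^-(t,s)\le C(n/\mu)^2(1+n|\alpha|)^4\,L(t)\,\frac{\Gamma(s)}{g(t)}.\tag{9}$$
At time $t$, the definitions give $g_1=-\alpha g$, $g_2=\alpha^2g-d/g$ and $g_3=-\alpha^3g+(b+\alpha d)/g$. Substitution in (4) yields
$$B(t,s)=\alpha g(t)J-\frac{2d(t)g_2(s)+(b(t)+\alpha d(t))g_1(s)}{g(t)},\qquad J:=g_3(s)+2\alpha g_2(s)+\alpha^2g_1(s).$$
By Lemma 3 i), the fraction has modulus at most $C(1+\mu|\alpha|)L(t)\Gamma(s)/g(t)$. It remains to bound $-\alpha g(t)J$ from above.

Suppose first that $y(t)\le2n$. Then $g(t)^2\le9y(t)^2d(t)\le Cn^2\mu^2L(t)$. Also, $|\alpha J|\le C(1+\mu|\alpha|)^3\Gamma(s)/\mu^4$. Together, these give (9).

Suppose now that $y:=y(t)>2n$, and put $\alpha'=1/r(s)-1$. Lemma 3 ii) gives $y(j)\ge y/2$ on $(t:s)$. By (3),
$$\frac{1+\alpha}{1+\alpha'}\ge1-\frac{4n}{y^2}\ge\frac12,\qquad0\le\alpha'-\alpha\le\frac{8n(1+\alpha)}{y^2}\le\frac{2(1+\alpha)}n.$$
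Since $\alpha'\ge1/(15\mu)>2/n$, it follows that $\alpha>0$. These inequalities also show that
$$|g_2(s)+\alpha g_1(s)|=g(s)\Big|\alpha'(\alpha'-\alpha)-\frac{(1+\alpha')^2}{y(s)^2}\Big|\le Cg(s)\frac{(1+n\alpha)^2}{y^2}.$$
Completing the square gives $g_1(s)J=(g_2(s)+\alpha g_1(s))^2-L(s)$. As $g_1(s)=-\alpha'g(s)$, $L(s)\ge0$ and $\alpha\le\alpha'$, we obtain
$$-\alpha J\le Cg(s)(1+n\alpha)^4/y^4.$$
Finally, $g(t)^2/y^4\le d(t)/y^2\le L(t)$. This proves (9).

**Item i).** Let $a=-h$. By Lemma 3, $a$ is positive and nonincreasing on $(s-2:s)$. For $t\le m$,
$$B(t,s)=h(t)a(s-2)-2h(t-1)a(s-1)+h(t-2)a(s)\ge\big(h(t)-2h(t-1)\big)a(s-1).\tag{10}$$
So $B(t,s)<0$ forces $h(t)<2h(t-1)\le2g(t-1)$, and thus $r(t)<3$. Since $|\alpha|\le1$, the estimate follows from (9) and Lemma 3 iv).

**Item ii) for $t>m$.** Here, $\alpha>0$. The quotient $g(s-3\mu)/g(t)$ is at most $(1+\alpha)^{-n/2}$ by log-concavity, and at most $e^{-n/(30\mu)}$ by Lemma 3 iii). Hence, it is at most $(1+\alpha)^{-n/4}e^{-n/(60\mu)}$. Bernoulli's inequality gives $(1+n\alpha)^4\le16^4(1+\alpha)^{n/4}$. Now apply (9) and Lemma 3 iv).

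**Item ii) for $t\le m$ and $k\ge4$.** Let $\mu_g$ be the mean delay. Then $\sum_cg(i-c)=1$ and $\sum_cc\,g(i-c)=i-\mu_g$, with sums over $\mathbb Z$. For increasing row indices $i$, multilinearity gives
$$\det[g(i),g(i-1),1]=\sum_c\det[g(i),g(i-1),g(i-c)]\ge0,$$
$$\det[g(i),g(i-1),1,i]=\sum_{c<c'}(c'-c)\det[g(i),g(i-1),g(i-c),g(i-c')]\ge0.$$
Each nonzero summand is positive, since its columns are sorted by an even permutation. For the rows $(t-1,t,j)$ and $(t-2,t-1,t,j)$ with $j\ge t$, these inequalities become
$$d(t)+g_2(t)g(j)-g_1(t)g_1(j)\ge0,\tag{11}$$
$$(j-t)L(t)-b(t)-g_2(t)g_1(j)+g_3(t)g(j)\ge0.\tag{12}$$
Taking $j=m$ in (11) gives $-g_2(t)g(m)\le24\mu^2L(t)$.

Next, put $u=g_1(m)\in[0,g(m)]$ and $v=-g_1(m+1)\in(0,g(m)]$. Average (12) at $j=m$ and $j=m+1$ with weights $v/(u+v)$ and $u/(u+v)$. The term with $g_2(t)$ cancels, and the coefficient of $g_3(t)$ is $g(m)-uv/(u+v)\ge g(m)/2$. Hence, $-g_3(t)g(m)\le40\mu L(t)$.

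Since $g_1(t)\ge0$ and $g_1(s),g_3(s)\le0\le g_2(s)$, (4) now yields $B^-(t,s)\le CL(t)\Gamma(s)/g(m)$. Lemma 3 iii) and iv) complete the proof. ∎

## E Proof to the Upper Bound in Theorem 2 ii)

Let $k=3$ and $c_*=\frac14\ln\frac32$. Fix $\epsilon>0$ and let $T\ge(c_*+2\epsilon)\mu^2$. All asymptotic statements refer to $\mu\to\infty$ and are uniform in $g$, $t$ and $T$.

By (6), inequality (5) holds for $t>m$. So fix $1\le t\le m$ such that $B(t,s)<0$ for some $s=t+lT$, $l\ge1$, since otherwise there is nothing to show. By Lemma 4 i), $h(t)<2h(t-1)$ and $r(t)<3$. Define $N$, $\delta$, $\tau$ and $X$ by
$$N=\lceil\mu^{3/2}\rceil,\qquad\delta=\mu^{-1/2},\qquad r(N)=e^{-1/\tau},\qquad X=\ln\frac{g(m)}{g(t)}=\sum_{j=t+1}^m\ln r(j).$$
Then $0<\tau\le15\mu$ for large $\mu$. We will prove that, for large $\mu$,
$$\tau X\le(c_*+\epsilon)\mu^2.\tag{13}$$
Given (13), there is $c_\epsilon>0$, depending only on $\epsilon$, such that
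$$\frac{g(t+n-3\mu)}{g(t)}\le\exp\Big(X-\frac{n-3\mu-N}\tau\Big)\le e^{-c_\epsilon\sqrt n}\qquad(n\ge T).$$
Lemma 4 i) then bounds the left side of (5) by $CL(t)\sum_{n\ge T}n^7e^{-c_\epsilon\sqrt n}=o(1)L(t)$. Lemma 5 gives $T\in\mathcal P(g)$, as required.

**Preparations for (13).** Since $X\le10\mu\ln3<11\mu$, (13) holds if $\tau\le\mu/200$. So assume that $\tau>\mu/200$. Let $D\le m$ be the number of $j\ge1$ with $r(j)\ge1+\delta$. The indices $j>D$ contribute only $o(\mu)$ to $X$. We use two observations.

(a) If $w>0$ on $(0:N)$ and $w(j)/w(j-1)\le r(j)$ for $j\in(1:N)$, then the mean of $w$ is at most $\mu$. Indeed, $g/w$ is nondecreasing, and restricting $g$ to $(0:N)$ lowers its mean.

(b) Suppose that $y(i+1)\le y(i)+1$ for $j_0\le i<p$, and put $Y(i)=y(j_0)+i-j_0$. Then $1-y(i)^{-2}\le Y(i-1)Y(i+1)/Y(i)^2$ for $j_0<i\le p$. Telescoping (3) gives
$$r(j)\ge r(p)\,\frac{Y(p)}{Y(p+1)}\,\frac{Y(j+1)}{Y(j)},\qquad j\in(j_0:p).$$

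**Case 1: $y(i+1)<y(i)+1$ for all $1\le i<N$.** There is $j_0\in(D+1:m+1)$ with $y(j_0)=O(\mu^{3/4})$. If $D=0$, take $j_0=1$. Otherwise, $r(m+1)/r(D)<1/(1+\delta)$ and (3) give $\sum_{j=D+1}^{m+1}y(j)^{-2}\ge\delta/2$, and this sum has at most $10\mu$ terms.

Apply (b) with $p=N$, and put $\lambda=r(N)Y(N)/Y(N+1)=e^{-(1+o(1))/\tau}$. The sequence
$$w(j)=\begin{cases}y(j_0),&0\le j<j_0,\\Y(j+1)\lambda^{j+1-j_0},&j_0\le j\le N,\end{cases}$$
satisfies the hypothesis of (a). Since $y(j_0)=o(\tau)$, $j_0=O(\tau)$ and $N/\tau\to\infty$,
$$\sum w(j)=(1+o(1))\tau^2,\qquad\sum(j-j_0)w(j)=(2+o(1))\tau^3.$$
Hence, $D+2\tau\le(1+o(1))\mu$, which implies $\tau D\le(\frac18+o(1))\mu^2$.

As $L\ge0$, the inequality $h(j)\le2h(j-1)$ propagates from $j=t$ to all $j\in(t:m)$. So $g(j)\le2^{j-t+1}g(t)$ there, and $X\le D\ln2+o(\mu)$. Since $\frac18\ln2<c_*$, (13) follows.

**Case 2: $y(i+1)\ge y(i)+1$ for some $i<N$.** Apply (a) to the sequence $w(j)=(1+\delta)^{j-D}$ for $j\le D$ and $w(j)=e^{-(j-D)/\tau}$ for $D<j\le N$. Its mean is $D+(1+o(1))\tau$. Hence, $\tau D\le(\frac14+o(1))\mu^2$.

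Fix $\eta>0$ and put $p=t+\lceil\sqrt\mu\,\rceil$. It suffices to show that $r(p)<\frac32+2\eta$ for large $\mu$. Then $X\le D\ln(\frac32+2\eta)+o(\mu)$, which gives (13) for small enough $\eta$.

Suppose that $r(p)\ge\frac32+2\eta$, so that $p\le m$. We derive three facts that together contradict $B(t,s)<0$.

*First, $g_3(t)\ge\frac13\eta^2g(t-1)$.* We must have $y(i+1)<y(i)+1$ for all $i<p$. Otherwise, Lemma 3 ii) gives $y(p+j)\ge2+j$ for all $j\ge0$, and (3) yields
$$\lim_{j\to\infty}r(j)\ge r(p)\prod_{i\ge3}(1-i^{-2})=\tfrac23r(p)>1,$$
which is impossible. Write $r=r(t)$ and $y=y(t)$. By (b) with $j=j_0=t$, we get $r\ge(\frac32+\eta)(1+1/y)$ for large $\mu$. Also, $g(t-2)/g(t-1)=(1-y^{-2})/r$ and $g(t-3)\le\frac23g(t-2)$. Therefore,
$$\frac{g_3(t)}{g(t-1)}\ge r-3+\frac94\cdot\frac{1-y^{-2}}r=\frac{(r-\frac32)^2-(\frac3{2y})^2}r\ge\frac{\eta^2}3 .$$

*Second, $h(t)\ge h(t-2)$.* Otherwise, log-concavity makes $h$ nonincreasing on $(t:p)$. Then $g(p)\le(p-t+1)g(t)$, which contradicts $g(p)\ge(\frac32)^{p-t}g(t)$ for large $\mu$.

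*Third, $a(s)a(s-2)=(1-o(1))a(s-1)^2$, where $a=-h$.* In the present case, $y(i)\ge i-N$ for $i\ge N$. Thus,
$$0\le L(s)=d(s)+d(s-1)-\big(g(s-1)g(s-2)-g(s)g(s-3)\big)\le\frac{2g(s-2)^2}{(s-1-N)^2}.$$
Lemma 3 iii) gives $a(s-1)\ge g(s-2)/(30\mu)$, and $s\ge c_*\mu^2$. So $L(s)=o(a(s-1)^2)$, which is the assertion.

Finally, put $\varrho=a(s-2)/a(s-1)\ge1$. The equality in (10) and the three facts give
$$\frac{B(t,s)}{a(s-1)}\ge\varrho h(t)-2h(t-1)+\frac{h(t-2)}\varrho-o(1)h(t-2)\ge g_3(t)-o(1)g(t-1)>0.$$
This contradicts $B(t,s)<0$. Hence, (13) holds, which completes the proof of Theorem 2. ∎
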